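\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Infinite-Step Replica Symmetry Breaking in\\ Mismatched Binary Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey propagation algorithms for mismatched inference rest on the ansatz that the postulated posterior has $K$-step replica symmetry breaking (KRSB), and it has been unclear which $K$ is needed. We prove that no finite $K$ suffices for the postulated MAP estimate in the linear model with an i.i.d.\ Gaussian matrix, Gaussian noise, a postulated Gaussian likelihood and a postulated BPSK prior. This holds at every aspect ratio, every positive noise variance, and every i.i.d.\ true prior with finite moments, including the matched prior. At small effective temperature $T$, every limiting overlap distribution has at least $c\log\log\log(1/T)$ points in its support. We also identify the critical exponent. Up to logarithmic factors, two posterior samples differ in a fraction of order $\delta$ of their coordinates with probability at most $T\delta^{-1/2}$, and this bound is attained on a set of scales $\delta$ whose size diverges as $T\to0$. The proof uses neither a Parisi formula nor a perturbation of the posterior, and its estimates hold in every large dimension $N$ for $N^{-1/2}\le T\le1$.
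\end{abstract}

\section{Introduction}

We study the recovery of an $N\times1$ signal $\bs x_0$ from the $M\times1$ observation
\begin{equation}\label{eq:model}
\bs y=\bs H\bs x_0+\bs w .
\end{equation}
The entries of $\bs x_0$ are drawn from a true prior $p(x_0)$, and $\bs w$ is white Gaussian noise of variance $v_{\mathsf T}$. The receiver need not know either distribution. It postulates equiprobable BPSK symbols and Gaussian noise of variance $v_{\mathsf F}$, and raises the resulting posterior to a power $\beta$. This gives
\begin{equation}\label{eq:post}
\mu(\bs x)\propto e^{-\En(\bs x)/T},\qquad
\En(\bs x)\triangleq\tfrac12\|\bs y-\bs H\bs x\|^2,\qquad
T\triangleq\frac{v_{\mathsf F}}{\beta},\qquad \bs x\in\{\pm1\}^N .
\end{equation}
The mean of $\mu$ is the postulated posterior estimate (PPE). As $\beta\to\infty$, it becomes the postulated MAP (PMAP) estimate, which is the maximum-likelihood detector for a multiple-input multiple-output (MIMO) channel with BPSK input. The large system limit (LSL) is $N\to\infty$ with $M/N\to\alpha$.

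Predictions for \eqref{eq:post} come from the replica method. Tanaka \cite{tanaka} computed the replica symmetric solution and its stability condition. Bereyhi \textit{et al.} \cite{bereyhi} wrote down the equations for MAP estimation with any number of steps of replica symmetry breaking (RSB). Each ansatz has an associated algorithm. Vector approximate message passing corresponds to replica symmetry \cite{takahashi}, and approximate survey propagation and its variants correspond to one step of RSB \cite{antenucci,gasp,vasp}. Chen, Zhang and Zhu \cite{kvasp} introduced $K$-step vector approximate survey propagation (KVASP) and argued that it computes the PPE when the KRSB ansatz is valid. They left two questions open: how much mismatch produces RSB, and how many steps are required.

Rigorous work has not settled the second question for this model. Replica symmetry is known for Bayes-optimal posteriors under a small perturbation \cite{barbierpanchenko}, and for mismatched regression with a Gaussian postulated prior \cite{bcps}. The error rate of the maximum-likelihood detector has been bounded \cite{tzp}. Variational formulas for the free energy are available for mismatched rank-one estimation \cite{camilli,guionnet} and for orthogonally invariant spin glasses \cite{openai}.

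The closest result is that of Auffinger, Chen and Zeng \cite{acz}. They proved that the Parisi measure of a mixed $p$-spin model has infinite support at zero temperature, and that the number of RSB steps diverges as the temperature decreases. Lopatto \cite{lopatto} has since analyzed the Parisi measure of the Sherrington--Kirkpatrick (SK) model in an external field. Both works study the minimizer of the Parisi functional. For the SK model, physicists also predict a quantitative picture: the density of local fields vanishes linearly at zero \cite{tap,palmer}, and the number of low-energy excitations of relative size about $\delta$ scales as $\delta^{-1/2}$ \cite{lmw}.

In this paper, we answer the second question for the PMAP estimate with an i.i.d.\ Gaussian matrix: the order of RSB is infinite. For the first question, we find that no mismatch in the prior or the likelihood is needed, since a large $\beta$ suffices. We also prove that the two exponents predicted for the SK model are attained in \eqref{eq:post} along a sequence of scales.

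The proof works directly with the distance between two samples of $\mu$. Adding one symbol to the system shifts the observation by a column of $\bs H$, and this shift is a short step of the Ornstein--Uhlenbeck (OU) process acting on the noise. If the posterior had excitations on only a few scales, positivity of the OU semigroup would often let it survive the step and leave the new symbol undecided. But so many undecided symbols would make the posterior unstable to collective flips. This conflict forces excitations on more and more scales.

Several ingredients are borrowed. Adding one symbol is the cavity method \cite{mpv}. The instability of many soft spins is the marginal stability argument of \cite{tap,palmer,muller}, which we make rigorous using Gaussian rounding \cite{alon}. Complete monotonicity along the OU semigroup was used by Chatterjee \cite{chatterjee} to study disorder chaos, and the rotation argument in Lemma~\ref{lem:persist} is due to Maurey and Pisier \cite{pisier}. To our knowledge, their use to bound the order of RSB from below is new.

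Our notation is as follows. Boldface letters are vectors and matrices, and $\bs h_i$ is the $i$-th column of $\bs H$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\mathsf F}$ is the Frobenius norm. The centered Gaussian density on $\mathbb R^M$ with covariance $v\bs I$ is $\Normal[\,\cdot\,|v]$. Brackets $\av{\cdot}$ average over independent samples $\bs x^1,\bs x^2$ of $\mu$, and $\Mean$ averages over $(\bs H,\bs x_0,\bs w)$. Positive constants, such as $c$, $C$, $\delta_0$ and $\eta_0$, depend only on $\alpha$, $v_{\mathsf T}$ and $p(x_0)$; the values of $c$ and $C$ may change from line to line. The dimension $N$ is always larger than such a constant. Logarithms are natural.

\section{The KRSB Ansatz and the Order of RSB}\label{sec:main}

\begin{assumption}\label{ass}
$M=\lceil\alpha N\rceil$ with $\alpha>0$. The entries of $\bs H$ are i.i.d.\ Gaussian with mean zero and variance $1/N$. The entries of $\bs x_0$ are i.i.d.\ with finite moments of all orders. The noise variance satisfies $v_{\mathsf T}>0$, and $\bs H,\bs x_0,\bs w$ are independent.
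\end{assumption}

Define the distance
\[
d(\bs x,\bs x')\triangleq\frac1N\#\{i:x_i\ne x_i'\},\qquad d\triangleq d(\bs x^1,\bs x^2).
\]
The overlap of the two samples is $1-2d$. Let $P_{N,T}$ be the law of $d$ under $\Mean\av{\cdot}$.

Under the KRSB ansatz, the overlap of two distinct replicas takes at most $K+1$ values \cite[Sec.~II]{kvasp}. We therefore say that the ansatz \emph{holds at $T$} if some subsequential weak limit $P_T$ of $P_{N,T}$ has at most $K+1$ points in its support.

For the PMAP estimate, the ansatz keeps the Parisi parameters $L_1,\dots,L_K$ fixed as $\beta\to\infty$. One value of $d$ then tends to zero, and the other $K$ values have probabilities of order $T$. We say that the ansatz \emph{holds for the PMAP estimate} if some vague limit $\nu$ of $T^{-1}P_T$ on $(0,1]$, along a sequence $T\to0$, has at most $K$ points in its support. Both definitions ask only for one subsequence, which makes their failure a stronger statement.

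For an integer $j\ge0$, we measure the weight of the scale $e^{-j}$ by
\begin{equation}\label{eq:lambda}
\lambda_j\triangleq\frac{e^{-j/2}}{T}\,P_{N,T}\big((e^{-j-1},e^{-j}]\big).
\end{equation}
The scaling predicted in \cite{lmw} corresponds to $\lambda_j$ of order one.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are constants $c,C,J_0,N_0$ such that the following hold for all $N\ge N_0$ and $N^{-1/2}\le T\le1$.
\begin{itemize}
\item[(a)] For every $j\ge0$, $\lambda_j\le C(j+1)^4$.
\item[(b)] For every integer $J$ with $J_0\le J\le2\log(1/T)$,
\[
\sum_{j=0}^{J}\lambda_j\ge c\sqrt J .
\]
\item[(c)] For every integer $J\ge J_0$ with $J^{11}\le2\log(1/T)$, there is an index $j\in(J,J^{11}]$ such that $\lambda_j\ge c\,j^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{corollary}[Order of RSB]\label{cor:order}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] For all sufficiently small $T$, every subsequential limit $P_T$ has at least $c\log\log\log(1/T)$ points in its support.
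\item[(ii)] Vague subsequential limits $\nu$ of $T^{-1}P_T$ as $T\to0$ exist. Each has infinite support and satisfies
\[
\limsup_{\delta\to0}\frac{\log\nu([\delta,1])}{\log(1/\delta)}=\frac12 .
\]
\end{itemize}
In particular, the KRSB ansatz fails for the PMAP estimate for every finite $K$.
\end{corollary}

The proof also determines the exponent for the number of unreliable decisions. Define the residual without symbol $i$ and the margin of symbol $i$ by
\[
\bs r_i(\bs x)\triangleq\bs y-\sum_{j\ne i}\bs h_jx_j,\qquad
u_i(\bs x)\triangleq x_i\,\bs h_i^\Ts\bs r_i(\bs x).
\]
Flipping $x_i$ raises $\En$ by $2u_i(\bs x)$. The expected fraction of margins below $\eta$ is
\[
\Gamma(\eta)\triangleq\frac1N\,\Mean\av{\#\{i:u_i(\bs x)\le\eta\}}.
\]

\begin{corollary}[Small margins]\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, $\Gamma(\eta)\le C\eta^2\log^3(1/\eta)$ whenever $4T\log(1/\eta)\le\eta\le\eta_0$. Conversely, there is a constant $A$ such that every index $j\le\log(1/T)$ supplied by Theorem~\ref{thm:main}(c) satisfies $\Gamma(\eta)\ge c\,\eta^2/j^2$ at $\eta=A\sqrt{je^{-j}}$.
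\end{corollary}

\section{Derivation of the Upper Bound}\label{sec:upper}

The lower bound will require a system with one extra column. In this section and in the appendices, we therefore allow $n\in\{N,N+1\}$ columns and any noise variance $v\in[v_{\mathsf T}/2,v_{\mathsf T}]$. The entries of $\bs H$ still have variance $1/N$, and $d$ and $\Gamma$ are still normalized by $N$. We assume throughout that $N^{-1/2}\le T\le1$.

Let $\bs W$ be $\bs H^\Ts\bs H$ with its diagonal set to zero, and let $\bs W_S$ be its principal submatrix on a set $S$. Lemma~\ref{lem:good} in Appendix~\ref{app:good} gives an event $\Good$, of probability at least $1-N^{-20}$, on which:
\begin{itemize}
\item[(G1)] $\|\bs H\|\le C$, and $\|\bs W_S\|\le C\sqrt{(k/N)\log(en/k)}$ for every set $S$ of size $k\ge1$;
\item[(G2)] $\|\bs W_S\|_{\mathsf F}^2\ge ck^2/N$ for every set $S$ of size $k\in[\log^2N,cN]$;
\item[(G3)] $\|\bs x_0\|^2+\|\bs w\|^2\le CN$, and for all $\bs x,\bs x'\in\{\pm1\}^n$,
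\[
cN\le\|\bs y-\bs H\bs x\|^2\le CN,\qquad \|\bs H(\bs x-\bs x')\|^2\ge c\|\bs x-\bs x'\|^2 .
\]
\end{itemize}
Whenever we restrict an expectation to $\Good$, the integrand has $L^2$ norm $O(N^5)$. The complement of $\Good$ then contributes $O(N^{-5})$, which we absorb into the other terms.

\subsection{The Fraction of Small Margins}

\begin{lemma}\label{lem:gap}
If $4T\log(1/\eta)\le\eta\le\eta_0$, then $\Gamma(\eta)\le C\eta^2\log^3(1/\eta)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\subsection{The Susceptibility of Small Excitations}

Define
\[
\chi(\delta)\triangleq\frac1T\,\Mean\av{d\,\Ind\{d\le\delta\}},\qquad \chi(\infty)\triangleq\frac1T\,\Mean\av d .
\]
The next lemma shows that a large $\chi(\delta)$ requires many small margins.

\begin{lemma}\label{lem:ibp}
There is a constant $A\ge2$ such that, for $T^2\le\delta\le\delta_0$ and $\eta=A\sqrt{\delta\log(1/\delta)}$,
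\begin{equation}\label{eq:chigamma}
\chi(\delta)\le C\Big[\frac{\Gamma(\eta)}{\eta}+\sqrt{\Gamma(\eta)}+T\Big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\psi$ be smooth and nonincreasing, equal to one on $(-\infty,\eta/2]$ and to zero on $[\eta,\infty)$, with $|\psi'|\le3/\eta$. Put $\bs a_i(\bs x)\triangleq x_i\bs r_i(\bs x)$, so that $u_i=\bs h_i^\Ts\bs a_i$. Superscripts indicate the sample at which a function is evaluated.

\emph{Step 1: An identity.}
The operator $\mathcal D_i\triangleq\nabla_{\bs h_i}-x_{0,i}\nabla_{\bs w}$ annihilates $\bs y$. It therefore annihilates $\bs a_i(\bs x)$ for each fixed $\bs x$. Since
\begin{equation}\label{eq:energy}
\En=\tfrac12\|\bs a_i\|^2-u_i+\tfrac12\|\bs h_i\|^2,
\end{equation}
we have $\mathcal D_iu_i=\bs a_i$ and $\mathcal D_i\log\mu(\bs x)=(\bs a_i(\bs x)-\av{\bs a_i})/T$. Gaussian integration by parts gives
\[
\Mean[\mathcal D_i\cdot\bs V]=\Mean\big[(N\bs h_i-x_{0,i}\bs w/v)^\Ts\bs V\big].
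\]
Taking $\bs V=\av{\psi(u_i)\bs a_i}$ yields
\begin{equation}\label{eq:ibp}
\frac1T\Mean\av{\psi(u_i^1)\,(\bs a_i^1)^\Ts(\bs a_i^1-\bs a_i^2)}
=\Mean\av{|\psi'(u_i)|\,\|\bs a_i\|^2}
+\Mean\av{\psi(u_i)\Big(Nu_i-\frac{x_{0,i}}{v}\bs w^\Ts\bs a_i\Big)}.
\end{equation}
We sum \eqref{eq:ibp} over $i$, divide by $N^2$, and write $\Gamma$ for $\Gamma(\eta)$.

\emph{Step 2: The right side.}
On $\Good$, we have $\|\bs a_i\|^2\le CN$ and $|\bs w^\Ts\bs a_i|\le CN$. Also $\psi(u)u\le\eta\Ind\{u\le\eta\}$. By the Cauchy--Schwarz inequality,
\[
\frac1N\sum_i|x_{0,i}|\av{\psi(u_i)}\le C\Big(\frac1N\sum_i\av{\Ind\{u_i\le\eta\}}\Big)^{1/2}.
\]
Hence the right side is at most $C(\Gamma/\eta+\sqrt\Gamma+T)$.

\emph{Step 3: The left side.}
By \eqref{eq:energy},
\[
(\bs a_i^1)^\Ts(\bs a_i^1-\bs a_i^2)=\tfrac12\|\bs a_i^1-\bs a_i^2\|^2+(\En^1-\En^2)+(u_i^1-u_i^2).
\]
The entropy of $\mu$ is at least $(\av\En-\min\En)/T$ and at most $n\log2$. Thus $\En^1-\av\En\ge-Tn\log2$, and the second term contributes at least $-C\Gamma$. On $\Good$, we have $\sum_i|u_i|\le CN$ for every $\bs x$. The third term therefore contributes at least $-C/(TN)\ge-CT$. Symmetrizing the first term in the two samples, we obtain
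\begin{equation}\label{eq:positive}
\frac1{TN^2}\,\Mean\av{\sum_i\big[\psi(u_i^1)+\psi(u_i^2)\big]\|\bs a_i^1-\bs a_i^2\|^2}
\le C\Big[\frac\Gamma\eta+\sqrt\Gamma+T\Big].
\end{equation}

\emph{Step 4: Close pairs.}
Work on $\Good$. Suppose that $0<d\le\delta$, and let $S$ be the set on which $\bs x^1$ and $\bs x^2$ differ. For $i\in S$, (G1) and (G3) give
\[
\|\bs a_i^1-\bs a_i^2\|=\|\bs r_i^1+\bs r_i^2\|\ge2\|\bs y-\bs H\bs x^1\|-C\sqrt{\delta N}-C\ge c\sqrt N,
\]
provided that $\delta_0$ is small. Moreover, $u_i^1+u_i^2=-2x_i^1\sum_{j\in S}W_{ij}x_j^1$ for $i\in S$. By (G1),
\[
\sum_{i\in S}(u_i^1+u_i^2)^2\le4\|\bs W_S\|^2|S|\le C|S|\,\delta\log(1/\delta).
\]
If $A$ is large, at least half of the indices in $S$ satisfy $u_i^1+u_i^2\le\eta$. For each of them, $\psi(u_i^1)+\psi(u_i^2)\ge1$. The sum in \eqref{eq:positive} is therefore at least $cN^2d$ for such a pair, and it is nonnegative for every pair. This proves \eqref{eq:chigamma}.
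\end{IEEEproof}

\begin{proposition}\label{prop:upper}
We have $\chi(\infty)\le C$. For every $\delta\in(0,\delta_0]$,
\[
\chi(\delta)\le C\sqrt\delta\,\log^{7/2}(1/\delta).
\]
\end{proposition}

\begin{IEEEproof}
The Jacobian of $\bs w\mapsto\bs H\av{\bs x}$ is $T^{-1}$ times the covariance of $\bs H\bs x$ under $\mu$. Integration by parts in $\bs w$ gives
\[
\frac1{2T}\Mean\av{\|\bs H(\bs x^1-\bs x^2)\|^2}=\frac1v\,\Mean\big[\bs w^\Ts\bs H\av{\bs x}\big]\le CN .
\]
By (G3), $\chi(\infty)\le C$.

Let $\ell=\log(1/\delta)$. If $\delta<T^2\ell$, then $\chi(\delta)\le\delta/T\le\sqrt{\delta\ell}$. Otherwise, $\eta=A\sqrt{\delta\ell}$ satisfies $\eta\ge2T\ell\ge4T\log(1/\eta)$. Lemmas~\ref{lem:gap} and~\ref{lem:ibp} then give $\chi(\delta)\le C\eta\ell^3$.
\end{IEEEproof}

\section{Derivation of the Lower Bound}\label{sec:lower}

We return to the original system, with $N$ columns and noise variance $v_{\mathsf T}$. Fix $\delta$ with $T\le\delta\le\delta_0$, decreasing $\delta_0$ when necessary. Define
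\begin{equation}\label{eq:Lambda}
\Lambda(\delta)\triangleq\frac1T\,\Mean\av{\sqrt d\,\min(1,d/\delta)},\qquad
\kappa(\bs x,\bs x')\triangleq e^{-d(\bs x,\bs x')/\delta}.
\end{equation}
The quantity $\Lambda(\delta)$ controls the rate at which the posterior moves by a distance $\delta$ when the noise changes. We show that it must be large.

\subsection{Persistence Under a Change of the Noise}

For fixed $(\bs H,\bs x_0)$, let $\mu_{\bs w}$ be the posterior \eqref{eq:post} when the noise equals $\bs w$. Put
\[
f(\bs w)\triangleq-T\log\sum_{\bs x}e^{-\En(\bs x)/T},\qquad
\bar\kappa(\bs w,\bs w')\triangleq\sum_{\bs x,\bs x'}\mu_{\bs w}(\bs x)\mu_{\bs w'}(\bs x')\kappa(\bs x,\bs x').
\]
Let $(\bs w_0,\bs w_t)$ be a centered Gaussian pair, independent of $(\bs H,\bs x_0)$, with covariances $v_{\mathsf T}\bs I$ and cross-covariance $e^{-t}v_{\mathsf T}\bs I$. For $\omega\in\mathbb R$, define
\[
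R_\omega(t)\triangleq\Mean\Big[e^{\mathrm i\omega(f(\bs w_0)-f(\bs w_t))}\,\bar\kappa(\bs w_0,\bs w_t)\Big].
\]
The phase factor will let us require that an added symbol is undecided.

\begin{lemma}\label{lem:persist}
For all $\omega\in\mathbb R$ and $t\ge0$, $R_\omega(t)$ is real and nonnegative. If $|\omega|\le1$ and $t\le4/(Nv_{\mathsf T})$, then
\[
R_\omega(t)\ge\exp\big[-C(1+\Lambda(\delta))^2\big].
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Positivity.}
The kernel $\kappa$ is a tensor product of positive semidefinite $2\times2$ matrices with unit diagonal. Hence $\kappa(\bs x,\bs x')=\bs\xi(\bs x)^\Ts\bs\xi(\bs x')$ for some unit vectors $\bs\xi(\bs x)$. Put
\[
\bs\Psi(\bs w)\triangleq e^{\mathrm i\omega f(\bs w)}\sum_{\bs x}\mu_{\bs w}(\bs x)\bs\xi(\bs x).
\]
Then $\|\bs\Psi\|\le1$ and $R_\omega(t)=\Mean[\bs\Psi(\bs w_t)^*\bs\Psi(\bs w_0)]$. Expand $\bs\Psi$ in Hermite polynomials for fixed $(\bs H,\bs x_0)$, and then average. This gives
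\[
R_\omega(t)=\sum_{k\ge0}b_ke^{-kt},\qquad b_k\ge0,\qquad\sum_kb_k\le1 .
\]
In particular, $R_\omega(t)\ge0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
R_\omega(t)\ge R_\omega(t/m)^m\qquad\text{for every real }m\ge1 .
\end{equation}

\emph{Step 2: Short times.}
Let $\tilde{\bs w}$ be an independent copy of $\bs w_0$, and set $\bs w(\phi)=\bs w_0\cos\phi+\tilde{\bs w}\sin\phi$. The pair $(\bs w(0),\bs w(\phi))$ has the law of $(\bs w_0,\bs w_s)$ when $\cos\phi=e^{-s}$, and then $\phi\le\sqrt{2s}$. For each $\phi$, the derivative $\dot{\bs w}(\phi)$ is Gaussian with covariance $v_{\mathsf T}\bs I$ and is independent of $(\bs w(\phi),\bs H,\bs x_0)$.

Since $\nabla f=\av{\bs y-\bs H\bs x}$, it follows that
\[
\Mean\Big|\frac{d}{d\phi}f(\bs w(\phi))\Big|\le C\sqrt N .
\]
For any fixed $\bs x$, with the brackets taken at $\bs w(\phi)$,
\[
\frac{d}{d\phi}\av{\kappa(\bs x,\bs x^1)}
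=\frac1{2T}\av{\big[\kappa(\bs x,\bs x^1)-\kappa(\bs x,\bs x^2)\big]\,\dot{\bs w}^\Ts\bs H(\bs x^1-\bs x^2)}.
\]
By the triangle inequality for $d$, the difference of the kernels is at most $\min(1,d/\delta)$ in absolute value. This bound does not depend on $\bs x$, so we may average $\bs x$ over $\mu_{\bs w(0)}$. Integrating out $\dot{\bs w}$ and using (G1), we find
\[
\Mean\Big|\frac{d}{d\phi}\bar\kappa(\bs w(0),\bs w(\phi))\Big|
\le\frac CT\,\Mean\av{\min(1,d/\delta)\,\|\bs H(\bs x^1-\bs x^2)\|}
\le C\sqrt N\,(1+\Lambda(\delta)).
\]

At $\phi=0$, we use
\[
1-\kappa(\bs x^1,\bs x^2)\le\min(1,d/\delta)\le\frac d\delta\,\Ind\{d\le\sqrt\delta\}+\frac d{\sqrt\delta}.
\]
Since $T\le\delta$, Proposition~\ref{prop:upper} gives
\[
1-\Mean\,\bar\kappa(\bs w_0,\bs w_0)\le\chi(\sqrt\delta)+\sqrt\delta\,\chi(\infty)\le\tfrac14
\]
when $\delta_0$ is small. Finally, $\cos z\ge1-|z|$ and $0\le\bar\kappa\le1$. For $|\omega|\le1$, we conclude that
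\[
R_\omega(s)\ge\tfrac34-C\sqrt{Ns}\,(1+\Lambda(\delta)).
\]
Take $s=t/m$ with $m=C'(1+\Lambda(\delta))^2$ and $C'$ large. Then $R_\omega(t/m)\ge1/2$, and \eqref{eq:jensen} completes the proof.
\end{IEEEproof}

\subsection{Adding One Symbol}

\begin{proposition}\label{prop:lower}
If $T\le\delta\le\delta_0$, then $\Lambda(\delta)\ge c\sqrt{\log(1/\delta)}$.
\end{proposition}

\begin{IEEEproof}
Choose $B>0$ such that $\Pr(|x_0|\le B)\ge1/2$. By continuity, there is $v\in[v_{\mathsf T}-1/N,v_{\mathsf T}]$ such that
\[
v+\tau=v_{\mathsf T},\qquad\tau\triangleq\frac1{N+B^2/v}.
\]
Consider an auxiliary system with noise variance $v$ and columns $[\bs H,\bs h]$. Its last true symbol $a$ is drawn from $p(x_0)$. Write its configurations as $(\bs x,\sigma)$, where $\sigma=\pm1$, and mark its averages with a prime. We estimate
\[
X\triangleq\frac1T\,\Mean'\av{\Ind\{\sigma^1\ne\sigma^2\}\,\kappa(\bs x^1,\bs x^2)}'
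\]
from both sides.

\emph{Step 1: Upper bound.}
Let $\ell=\log(1/\delta)$, and let $D$ be the number of the $N+1$ coordinates on which the two samples differ. The columns and their true symbols are exchangeable, so
\[
X=\frac1T\,\Mean'\av{\frac D{N+1}\,e^{-(D-1)/(\delta N)}}'.
\]
We have $\delta N\ge1$, and $e^{-D/(\delta N)}\le\delta$ when $D/N>\delta\ell$. Proposition~\ref{prop:upper}, applied to the auxiliary system, gives
\begin{equation}\label{eq:Xupper}
X\le e\big[\chi'(\delta\ell)+\delta\chi'(\infty)\big]\le C\sqrt\delta\,\ell^4 .
\end{equation}

\emph{Step 2: The cavity representation.}
Write the auxiliary observation as $\bs H\bs x_0+\bs z$, and put $\bs w_\pm\triangleq\bs z\mp\bs h$. Given $\sigma$, the vector $\bs x$ has law $\mu_{\bs w_\sigma}$. The probability of $\sigma$ is proportional to $e^{-f(\bs w_\sigma)/T}$. Therefore $X=\Mean'[Y]$, where
\begin{equation}\label{eq:Y}
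Y\triangleq\frac1{2T}\operatorname{sech}^2\!\Big(\frac{f(\bs w_+)-f(\bs w_-)}{2T}\Big)\,\bar\kappa(\bs w_+,\bs w_-).
\end{equation}
The variable $Y$ is a nonnegative function of $(\bs H,\bs x_0,\bs z,\bs h)$, and it is unchanged by $\bs h\mapsto-\bs h$.

\emph{Step 3: Removing the planted symbol.}
Given $a$, the pair $(\bs z,\bs h)$ is independent of $(\bs H,\bs x_0)$ and has density $\Normal[\bs z-a\bs h|v]\,\Normal[\bs h|1/N]$. We may replace this density by its average over $\bs h\mapsto-\bs h$. For $|a|\le B$, that average is
\begin{align*}
\Normal[\bs z|v]\,\Normal[\bs h|1/N]\,e^{-a^2\|\bs h\|^2/(2v)}\cosh\Big(\frac{a\,\bs h^\Ts\bs z}{v}\Big)
&\ge\Big(1+\frac{B^2}{Nv}\Big)^{-M/2}\Normal[\bs z|v]\,\Normal[\bs h|\tau]\\
&\ge c\,\Normal[\bs z|v]\,\Normal[\bs h|\tau].
\end{align*}
Under the product density on the right, $\bs w_+$ and $\bs w_-$ have covariance $(v+\tau)\bs I=v_{\mathsf T}\bs I$ and cross-covariance $(v-\tau)\bs I$. They form the pair $(\bs w_0,\bs w_t)$ of the original system, with
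\[
t=-\log(1-2\tau/v_{\mathsf T})\le\frac4{Nv_{\mathsf T}}.
\]

\emph{Step 4: Lower bound.}
The characteristic function of the logistic distribution gives
\[
\frac1{2T}\operatorname{sech}^2\!\Big(\frac z{2T}\Big)=\frac1\pi\int_{\mathbb R}\frac{\pi T\omega}{\sinh(\pi T\omega)}\,e^{\mathrm i\omega z}\,d\omega .
\]
Inserting this into \eqref{eq:Y} and using Step 3, we obtain
\[
X\ge c\int_{\mathbb R}\frac{\pi T\omega}{\sinh(\pi T\omega)}\,R_\omega(t)\,d\omega .
\]
By Lemma~\ref{lem:persist}, the integrand is nonnegative, so we may keep only $|\omega|\le1$. Since $T\le1$, the same lemma gives
\begin{equation}\label{eq:Xlower}
X\ge c\exp\big[-C(1+\Lambda(\delta))^2\big].
\end{equation}
Comparing \eqref{eq:Xupper} and \eqref{eq:Xlower} yields $C(1+\Lambda(\delta))^2\ge\ell/3$ for small $\delta_0$. This proves the claim.
\end{IEEEproof}

\subsection{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
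By \eqref{eq:lambda},
\begin{equation}\label{eq:lamchi}
\lambda_j\le e^{1+j/2}\chi(e^{-j}).
\end{equation}
Proposition~\ref{prop:upper} now gives (a), where we use $\chi(\infty)\le C$ for the finitely many $j$ with $e^{-j}>\delta_0$.

For (b), let $I=\lfloor J/2\rfloor$ and $\delta=e^{-I}$. Then $T\le\delta\le\delta_0$ if $J_0$ is large. By Proposition~\ref{prop:lower} and (a),
\[
c\sqrt I\le\Lambda(\delta)\le\sum_{j\ge0}\lambda_j\min(1,e^{I-j})
\le\sum_{j\le J}\lambda_j+C\sum_{j>J}(j+1)^4e^{-j/2}.
\]
The last term is at most one when $J_0$ is large, and (b) follows.

For (c), let $c_1$ be the constant in (b). Part (a) gives $\sum_{j\le J}\lambda_j\le CJ^5$. Applying (b) at $J^{11}$ and enlarging $J_0$, we get
\[
\sum_{J<j\le J^{11}}\lambda_j\ge c_1J^{11/2}-CJ^5\ge\frac{c_1}2J^{11/2}.
\]
Since $\sum_{1\le j\le J^{11}}j^{-1/2}\le2J^{11/2}$, some $j\in(J,J^{11}]$ satisfies $\lambda_j\ge(c_1/4)j^{-1/2}$.
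\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:order}]
Take $J_0\ge2$ to be an integer and define $J_{k+1}=J_k^{11}$. The number of windows $(J_k,J_{k+1}]$ with $J_{k+1}\le2\log(1/T)$ is at least $c\log\log\log(1/T)$ for small $T$.

Fix such a window and a sequence along which $P_{N,T}\to P_T$. Along a further subsequence, the index $j$ in Theorem~\ref{thm:main}(c) is constant. The portmanteau theorem gives
\begin{equation}\label{eq:shell}
T^{-1}P_T\big([e^{-j-1},e^{-j}]\big)\ge c\,e^{j/2}j^{-1/2}.
\end{equation}
Different windows give different indices, and a point lies in at most two of these closed intervals. This proves (i).

By Theorem~\ref{thm:main}(a), $T^{-1}P_T((\delta,1])\le C\delta^{-1/2}\log^4(e/\delta)$ for all $\delta\in(0,1)$, uniformly in $T\le1$. Thus vague subsequential limits $\nu$ exist and obey the same bound. The intervals in \eqref{eq:shell} are compact in $(0,1]$. Passing to a further subsequence as before, $\nu$ satisfies the lower bound \eqref{eq:shell} for some $j$ in every window. This proves (ii).
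\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gap}]
The upper bound is Lemma~\ref{lem:gap}. For the lower bound, take $\delta=e^{-j}$ in Lemma~\ref{lem:ibp}. By \eqref{eq:lamchi}, $\chi(\delta)\ge ce^{-j/2}j^{-1/2}\ge c\eta/j$. The term $T\le e^{-j}$ in \eqref{eq:chigamma} is negligible in comparison when $J_0$ is large. Hence $\Gamma(\eta)/\eta+\sqrt{\Gamma(\eta)}\ge c\eta/j$, which implies $\Gamma(\eta)\ge c\eta^2/j^2$.
\end{IEEEproof}

\section{Application to MIMO Detection}

The experiments in \cite{kvasp} use a postulated BPSK prior and the true prior
\[
p(x_0)\propto\exp\big[-(|x_0|-1)^2/(2c_0)\big],
\]
where $c_0$ sets the amount of mismatch. With an uncorrelated channel, Assumption~\ref{ass} holds for every $c_0>0$. It also holds for the exact BPSK prior, which is the limit $c_0\to0$. Corollary~\ref{cor:order} has two consequences in this setting.

First, the hypothesis under which KVASP is expected to compute the PMAP estimate is not satisfied for any finite $K$. This remains true when the receiver knows the prior and the noise variance exactly, and at any finite signal-to-noise ratio.

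Second, at $\beta=1$, underestimating the noise variance can force any prescribed order. The KRSB ansatz fails as soon as
\[
\frac{v_{\mathsf F}}{\beta}\le\frac1{\exp\exp\exp\,[C(K+1)]}.
\]
This condition is sufficient, and we do not claim that it is necessary.

These conclusions do not conflict with the good mean squared error reported for $K=1$ and $K=2$ in \cite{kvasp}. The excitations that we find can be very small, and our constants deteriorate at high signal-to-noise ratio through the factor $(1+B^2/(Nv))^{-M/2}$. Our results concern the overlap distribution. They do not bound the error of KVASP or the numerical error of a $K$-step free energy.

\section{Conclusion}

For the Gaussian linear model with an i.i.d.\ Gaussian matrix and a postulated BPSK prior, the PMAP estimate has infinite-step RSB at every aspect ratio and every positive noise level. The excitations obey the bound $T\delta^{-1/2}$ at all scales and attain it on an unbounded number of scales, up to logarithmic factors.

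The proof compares two bounds on the probability that an added symbol is undecided. One comes from stability under collective flips, and the other from positivity of the OU semigroup. We expect the exponent $1/2$ to hold at every small scale above $T^2$, which would greatly improve the triple logarithm in Corollary~\ref{cor:order}. That statement remains open, as do the cases of correlated matrices and non-Gaussian postulated likelihoods.

\appendices

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $\ell=\log(1/\eta)$, and set
\[
k=\lceil A_1N\eta^2\ell\rceil,\qquad m=\lceil A_2\ell^2\rceil\,k,
\]
where $A_1,A_2\ge1$ are large constants. For small $\eta_0$, we have $m\le cN$ and $\log(en/k)\le3\ell$. We also have $k\ge\log^2N$. Indeed, if $\eta\ge N^{-1/4}$, then $k\ge\sqrt N$. Otherwise $\ell\ge\frac14\log N$, and $\eta\ge4\ell/\sqrt N$ gives $k\ge16\ell^3$.

Work on $\Good$. Call $\bs x$ \emph{soft} if there is a set $U$ of $m$ indices with $u_i(\bs x)\le\eta$. We show that the energy of a soft configuration can be lowered by $k\eta$ with at most $k$ flips.

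Put $Q_{ij}=x_ix_jW_{ij}$. The principal submatrices of $\bs Q$ have the same norms as those of $\bs W$. If $\bs x^S$ is obtained from $\bs x$ by flipping the coordinates in $S$, then
\begin{equation}\label{eq:flip}
\En(\bs x^S)-\En(\bs x)=2\sum_{i\in S}u_i(\bs x)+2q(S),\qquad q(S)\triangleq\sum_{i,j\in S}Q_{ij}.
\end{equation}
By (G1), $|q(U)|\le Cm\sqrt{m\ell/N}$. The average of $q(V)$ over the subsets $V\subset U$ of size $k$ is $q(U)\,k(k-1)/[m(m-1)]$. Some such $V$ therefore satisfies
\begin{equation}\label{eq:qV}
q(V)\le C\Big(\frac km\Big)^2m\sqrt{\frac{m\ell}N}\le\frac C{\sqrt{A_2}}\,k\sqrt{\frac k{N\ell}}.
\end{equation}

Let $\bs g$ be a centered Gaussian vector indexed by $V$, with covariance $\bs I-\bs Q_V/\|\bs Q_V\|$. This matrix is positive semidefinite and has unit diagonal. For $i\ne j$,
\[
\Mean_{\bs g}[\operatorname{sgn}g_i\operatorname{sgn}g_j]=-\frac2\pi\arcsin\frac{Q_{ij}}{\|\bs Q_V\|}.
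\]
Take $S=\{i\in V:g_i>0\}$. Since $z\arcsin z\ge z^2$ on $[-1,1]$,
\[
\Mean_{\bs g}\,q(S)\le\frac14\Big[q(V)-\frac2\pi\frac{\|\bs Q_V\|_{\mathsf F}^2}{\|\bs Q_V\|}\Big].
\]
By (G1) and (G2), the ratio of the norms is at least $ck\sqrt{k/(N\ell)}$. For large $A_2$, \eqref{eq:qV} shows that some $S\subset V$ satisfies
\[
q(S)\le-ck\sqrt{\frac k{N\ell}}\le-c\sqrt{A_1}\,k\eta .
\]
For large $A_1$, \eqref{eq:flip} then gives $\En(\bs x^S)\le\En(\bs x)-k\eta$.

Choose one such $S$ for every soft $\bs x$. Each configuration is the image $\bs x^S$ of at most $(en/k)^k\le e^{3k\ell}$ soft configurations. Since $\eta/T\ge4\ell$,
\[
\mu(\bs x\text{ is soft})\le e^{3k\ell}e^{-k\eta/T}\le e^{-k\ell}\le N^{-5}.
\]
A configuration that is not soft has fewer than $m$ margins at most $\eta$. Hence $\Gamma(\eta)\le m/N+O(N^{-5})\le C\eta^2\ell^3$.\hfill$\blacksquare$

\section{A Useful Lemma}\label{app:good}

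\begin{lemma}\label{lem:good}
For $n\in\{N,N+1\}$ and $v\in[v_{\mathsf T}/2,v_{\mathsf T}]$, properties (G1)--(G3) hold with probability at least $1-N^{-20}$.
\end{lemma}

\begin{IEEEproof}
Let $\bs H_S$ consist of the columns in a set $S$ of size $k$. The standard bound for Gaussian matrices \cite[Thm.~4.6.1]{vershynin} states that, with probability at least $1-2e^{-s^2}$,
\begin{equation}\label{eq:rip}
\Big\|\bs H_S^\Ts\bs H_S-\frac MN\bs I\Big\|\le C(\epsilon+\epsilon^2),\qquad\epsilon=\frac{\sqrt k+s}{\sqrt N}.
\end{equation}
Take $s^2=25k\log(en/k)$. There are at most $(en/k)^k$ sets of size $k$, and $\log n\le k\log(en/k)\le n$. Thus \eqref{eq:rip} holds for all sets with probability $1-O(N^{-23})$, and $\epsilon$ is bounded. Deleting the diagonal at most doubles the norm in \eqref{eq:rip}. This proves (G1).

For (G2), choose disjoint subsets $S_1,S_2\subset S$ of size $k'=\lfloor k/2\rfloor$. Let $\bs\Pi$ be the orthogonal projection onto the column space of $\bs H_{S_2}$. If $k\le cN$, then \eqref{eq:rip} gives $\bs H_{S_2}^\Ts\bs H_{S_2}\succeq(\alpha/2)\bs I$. Consequently,
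\[
\|\bs W_S\|_{\mathsf F}^2\ge\sum_{i\in S_1}\|\bs H_{S_2}^\Ts\bs h_i\|^2\ge\frac\alpha2\sum_{i\in S_1}\|\bs\Pi\bs h_i\|^2 .
\]
The variable $N\sum_{i\in S_1}\|\bs\Pi\bs h_i\|^2$ is chi-squared with $k'^2$ degrees of freedom. It is below $k'^2/2$ with probability at most $e^{-k'^2/16}$. A union bound over the at most $n^k$ sets of each size $k\ge\log^2N$ proves (G2).

The upper bounds in (G3) follow from (G1) and from Markov's inequality for high moments of the centered sums $\|\bs x_0\|^2-\Mean\|\bs x_0\|^2$ and $\|\bs w\|^2-\Mean\|\bs w\|^2$. For the lower bounds, let $\bs g\in\mathbb R^M$ be Gaussian with covariance $s^2\bs I$ and any mean. Bounding its density by the maximum gives
\[
\Pr\big(\|\bs g\|^2\le\epsilon Ms^2\big)\le(e\epsilon)^{M/2}.
\]
Apply this to $\bs y-\bs H\bs x$, conditionally on $(\bs H,\bs x_0)$, and to $\bs H(\bs x-\bs x')$. There are $2^n$ vectors $\bs x$ and at most $3^n$ differences $\bs x-\bs x'$. For a sufficiently small constant $\epsilon$, the total failure probability is at most $e^{-N}$.
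\end{IEEEproof}

\end{document}
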